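# How Much Gradient Transport Does LMO-Based Optimization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit gradient transport (IGT) improves the complexity of momentum methods based on a linear minimization oracle (LMO) from $O(\varepsilon^{-4})$ to $O(\varepsilon^{-3.5})$ under second-order smoothness. To do so, it evaluates gradients about $\sigma^2/\varepsilon^2$ steps ahead of the iterate. We show that this length is necessary. If the transport is shorter by a large enough constant factor, every constant choice of step size and momenta needs $\Omega(\Delta L\sigma^2\varepsilon^{-4})$ iterations on a suitable norm ball. The bound is tight, holds on convex quadratics, and covers every average of the iterates. We then show that the obstruction requires high dimension. With a small random perturbation of the initialization and an exponential average of the weights, the single-momentum method attains $O(d\,\varepsilon^{-3.5})$ on every LMO set with no transport. This includes Signum and exact Muon. For isotropic Gaussian noise, the factor $d$ disappears.

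## 1 Introduction

Optimizers such as Signum [4], Lion [6] and Muon [14] pass a gradient momentum to a linear minimization oracle and step along its answer. They find an $\varepsilon$-stationary point of a smooth objective in $O(\varepsilon^{-4})$ iterations. Jang and Lee [12] combine these methods with implicit gradient transport [3, 7]. Their method, LMO-IGT, needs $O(\varepsilon^{-3.5})$ iterations when the Hessian is Lipschitz. The guarantee holds in every dimension and depends on the LMO set only through its diameter.

The transport behind this rate is long. Nesterov momentum looks about one step ahead, whereas LMO-IGT looks ahead by order $\sigma^2/\varepsilon^2$ steps. The theoretical case for doing so compares two upper bounds, and only one of them uses the Lipschitz Hessian. We therefore ask: *how short can the transport be and still accelerate?*

There is a reason to suspect that none is needed. A momentum buffer lags behind the current gradient, but it accurately estimates the gradient at a moving average of the weights. This suggests a second question: *when can weight averaging replace transport?*

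We answer both.

**A sharp threshold for the transport length.** The shortest transport that gives a dimension-free acceleration over general LMO sets has length $\Theta(\sigma^2/\varepsilon^2)$. Below this threshold the complexity is $\Theta(\Delta L\sigma^2\varepsilon^{-4})$, whatever average of the iterates is returned. To our knowledge, this is the first separation between LMO-IGT and its untransported counterpart that holds under identical assumptions and allows averaging.

**Acceleration without transport.** In fixed dimension, or under isotropic Gaussian noise, weight averaging attains the rate of LMO-IGT. The oracle is neither smoothed nor regularized, and weight decay is allowed. The best guarantee we know of for these exact updates was $O(\varepsilon^{-4})$.

Table 1 places the results next to the known bounds.

**Table 1.** Iteration complexity under Assumptions 1–3, in the worst case over LMO sets of fixed diameter.

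| Transport length $\mu$ | Output | Complexity | Source |
|---|---|---|---|
| $0$ | iterate | $O(\varepsilon^{-4})$ | [12] |
| $C\sigma^2/\varepsilon^2$ | iterate | $O(\varepsilon^{-3.5})$ | [12] |
| at most $c\,\sigma^2/\varepsilon^2$ | any average | $\Omega(\varepsilon^{-4})$ | **Theorem 3.1** |
| $0$ | exponential average | $O(d\,\varepsilon^{-3.5})$ | **Theorem 3.3** |
| $0$ (isotropic Gaussian noise) | exponential average | $O(\varepsilon^{-3.5})$ | **Theorem 3.3** |

## 2 Problem Setting and Preliminaries

We minimize $F(w)=\mathbb E_\xi f(w;\xi)$ on $\mathbb R^d$ using unbiased gradients computed from independent samples $\xi_0,\xi_1,\dots$. The norm $\|\cdot\|$ is Euclidean. We write $F^*=\inf F$ and let $\Delta$ bound $\mathbb EF(w_0)-F^*$.

**Assumption 1 ($L$-smoothness).** $\nabla F$ is $L$-Lipschitz.

**Assumption 2 (Bounded variance).** $\mathbb E\|\nabla f(w;\xi)-\nabla F(w)\|^2\le\sigma^2$ for every $w$.

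**Assumption 3 (Second-order smoothness).** $\nabla^2F$ is $\rho$-Lipschitz in operator norm.

These are the hypotheses of the IGT analysis in [12]. Earlier work is discussed in Appendix A.

### 2.1 LMO Updates with Transport

Let $\mathcal C$ be a compact convex set of diameter $R$ that contains the origin. Let $\operatorname{LMO}_{\mathcal C}(g)$ be a Borel selection from $\arg\min_{v\in\mathcal C}\langle g,v\rangle$. The parameters are a step size $\eta>0$, momenta $0\le\beta_1\le\beta_2<1$, a weight decay $0\le\lambda\le1/\eta$, and a *transport length* $\mu\ge0$.

> **Algorithm 1 (LMO method with transport length $\mu$).** Set $x_0=w_0$ and $m_{-1}=\nabla f(w_0;\xi_0)$. For $t=0,\dots,T-1$:
>
> 1. $G_t=\nabla f(x_t;\xi_t)$
> 2. $g_t=\beta_1m_{t-1}+(1-\beta_1)G_t$
> 3. $m_t=\beta_2m_{t-1}+(1-\beta_2)G_t$
> 4. $v_t=\operatorname{LMO}_{\mathcal C}(g_t)$
> 5. $w_{t+1}=(1-\lambda\eta)w_t+\eta v_t$
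> 6. $x_{t+1}=w_{t+1}+\mu(w_{t+1}-w_t)$

This is Algorithm 1 of [12], with its two step sizes written as $\eta_2=\eta$ and $\eta_1=(1+\mu)\eta$. The choice $\mu=0$ gives Lion and Signum on the cube, and Muon on the operator-norm ball. The analysis of LMO-IGT takes $\mu=\beta_2/(1-\beta_2)$.

Following [12], we measure stationarity by the regularized support function
$$\Psi(w)=\sup_{v\in\mathcal C}\langle-\nabla F(w),\,v-\lambda w\rangle .$$
It is a dual norm of the gradient when $\lambda=0$ and $\mathcal C$ is a norm ball. When $\lambda>0$ it is a scaled Frank–Wolfe gap, and we require $\lambda w_0\in\mathcal C$. In both cases $\|v-\lambda w_t\|\le R$ for all $v\in\mathcal C$ and all $t$.

### 2.2 Known Convergence Bounds

For $\beta_1=\beta_2=1-a$, Theorems 3.2 and 3.5 of [12] imply
$$\frac1T\sum_{t<T}\mathbb E\Psi(w_t)\le\frac{\Delta}{\eta T}+2R\sigma\Big(\sqrt a+\frac1{aT}\Big)+\begin{cases}LR^2\eta/a,&\mu=0,\\ LR^2\eta+\rho R^3\eta^2/a^2,&\mu=(1-a)/a.\end{cases}\tag{1}$$

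## 3 Main Results

We first determine the shortest useful transport. We then identify settings in which averaging can take its place.

### 3.1 Short Transport

**Theorem 3.1 (Lower bound).** Let $c_\star=10^{-9}$. For every $T\ge1$ there is a norm ball $\mathcal C_T$ of diameter $2$, in dimension $O(T^3)$, with the following property. Suppose that
$$0<\varepsilon\le c_\star\min\{\sigma,\sqrt{L\Delta}\},\qquad T\le c_\star\frac{\Delta L\sigma^2}{\varepsilon^4},\qquad 0\le\mu\le c_\star\frac{\sigma^2}{\varepsilon^2}.$$
Then for every $\eta>0$ and $0\le\beta_1\le\beta_2<1$ there is a smooth loss $f$ such that:

1. $F$ is an $L$-smooth convex quadratic with $F(0)-F^*=\Delta$.
2. $\|\nabla f(w;\xi)-\nabla F(w)\|\le\sigma$ for all $w$ and $\xi$.
3. On every sample path, Algorithm 1 with $\mathcal C=\mathcal C_T$, $\lambda=0$ and $w_0=0$ satisfies
$$\Psi(w)>\varepsilon\qquad\text{for all }w\in\operatorname{conv}\{w_0,\dots,w_T,x_0,\dots,x_T\}.$$

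The set $\mathcal C_T$ is fixed before the parameters are chosen. Since $F$ is quadratic, it satisfies Assumption 3 and every higher-order smoothness condition.

**Corollary 3.2 (Transport threshold).** Fix $L,\rho,\sigma,\Delta>0$, $R=2$ and $\lambda=0$. Consider the complexity of Algorithm 1 with the best parameters and averaging rule, in the worst case over dimensions, LMO sets and losses. As $\varepsilon\to0$, it is

- $\Theta(\Delta L\sigma^2\varepsilon^{-4})$ under the restriction $\mu\le c_\star\sigma^2/\varepsilon^2$;
- $O(\Delta\sqrt\rho\,\sigma^2\varepsilon^{-3.5})$ under the restriction $\mu\le256\,\sigma^2/\varepsilon^2$.

The idea of the construction is as follows. One coordinate offers a descent slope of $2\varepsilon$. The oracle never uses that coordinate as long as another direction scores higher against the momentum. We supply such directions indefinitely, as the tangents of a curve on a level set of a quadratic.

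Without noise, the oracle would prefer a tangent some $K$ steps further along the curve, and the iterate would spiral inward. We prevent this by pairing each tangent with a box in the coordinates that receive noise during the preceding $k\asymp K$ steps. Future tangents have not yet collected all of their noise. For each step ahead, a tangent loses a noise score of order $(1-\beta_2)\sigma/\sqrt k$ and gains a gradient score of order $(1-\beta_2)\varepsilon$. The current tangent therefore wins up to $K\asymp\sigma^2/\varepsilon^2$, and a transport much shorter than $K$ does not change the comparison.

Appendix C contains the proofs of Theorem 3.1 and Corollary 3.2.

### 3.2 Weight Averaging without Transport

Now take $\mu=0$ and $\beta_1=\beta_2=1-a$. We report the averages
$$\bar w_t=(1-a)\bar w_{t-1}+aw_t,\qquad\bar w_{-1}=w_0,$$
which do not enter the updates. We perturb the initialization once:
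$$w_0=w_{\rm init}+\zeta',\qquad m_{-1}=\nabla f(w_0;\xi_0)+\zeta.\tag{2}$$
Here $\zeta$ and $\zeta'$ are uniform on the Euclidean ball of radius $\delta$, independent of each other and of the samples. If $\lambda>0$, we assume $\lambda w_0\in\mathcal C$ almost surely.

The bound involves a directional noise level $\Gamma$. The value $\Gamma=R\sigma$ is always admissible. So is any $\Gamma$ satisfying
$$\mathbb E\exp\big(s\langle\nabla f(w;\xi)-\nabla F(w),v\rangle\big)\le e^{s^2\Gamma^2/2}\qquad\text{for all }s\in\mathbb R,\ w\in\mathbb R^d,\ v\in\mathcal C.\tag{3}$$

**Theorem 3.3 (Averaged stochastic LMO).** Suppose Assumptions 1–3 hold and $\lambda\eta\le a\le1/2$. Put $M=\sigma+\delta+(1+L)(\delta+T\eta R)$. Then, for every LMO set,
$$\begin{aligned}\frac1T\sum_{t<T}\mathbb E\Psi(\bar w_t)\le{}&\frac{2\Delta}{\eta T}+R\sigma\sqrt a+LR^2\eta+\frac{\rho R^3\eta^2}{a^2}+\frac{R(\sqrt{2L\Delta}+2\sigma+2\delta)}{aT}\\&+2\Gamma\sqrt{3da+\frac{2d}{T}\log\frac{2M}{\delta}}.\end{aligned}\tag{4}$$

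**Corollary 3.4.** Choose $\eta=1/(RT^{5/7})$, $a=T^{-4/7}$ and $\delta=T^{-p}$ for any fixed $p>0$. For large $T$,
$$\frac1T\sum_{t<T}\mathbb E\Psi(\bar w_t)=O\Big(\frac{R(\Delta+\sigma+\rho)+\Gamma\sqrt d}{T^{2/7}}\Big).$$
If $\rho>0$, tuning $a$ and $\eta$ to the accuracy gives the complexity
$$O\big(\Delta\sqrt{\rho R^3}\,(R^2\sigma^2+d\Gamma^2)\,\varepsilon^{-3.5}\big)\qquad\text{as }\varepsilon\to0.$$

The lag term $LR^2\eta/a$ of (1) is absent from (4). Its replacement, of order $\Gamma\sqrt{da}$, measures how strongly the oracle's answer can correlate with the current noise.

For Gaussian noise with covariance $(\sigma^2/d)I$, condition (3) holds with $\Gamma=R\sigma/\sqrt d$. The same value works on the cube whenever the noise coordinates are independent and sub-Gaussian, with variance proxies summing to at most $\sigma^2$. In both cases the leading term matches that of LMO-IGT up to an absolute constant. Under Assumption 2 alone, some dependence on $d$ is unavoidable (Remark C.3).

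Theorem 3.3 and Corollary 3.4 are proved in Appendix D.

## 4 Conclusion

Over general LMO sets, the transport used by LMO-IGT is as short as it can be, up to a constant. Below that length, neither double momentum nor averaging improves on $\varepsilon^{-4}$, even for convex quadratics. The failure requires high dimension, and it cannot occur under isotropic Gaussian noise. In fixed dimension or with such noise, averaging the weights already gives the accelerated rate. Appendix E states the limits of these results.

## Appendix A: Related Works

**Transported gradients.** Arnold et al. [3] introduced IGT, and Cutkosky and Mehta [7] used it to obtain $O(\varepsilon^{-3.5})$ for normalized SGD. Versions for general norms appear in [16, 17], and a version for higher-order smoothness in [11]. Jang and Lee [12] treat double momentum and weight decay under one stationarity measure. Their algorithm leaves the two step sizes independent, which is what prompts our question.

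**Lower bounds.** The algorithm-independent bound $\Omega(\varepsilon^{-4})$ of [2] does not apply under Assumption 3, where the corresponding bound is $\Omega(\varepsilon^{-3.5})$ [1]. Tao et al. [20] prove tight $\varepsilon^{-4}$ bounds for the iterates of Signum and Muon under first-order smoothness.

The closest work to Theorem 3.1 is by Drori and Shamir [9]. They prove $\Omega(\varepsilon^{-4})$ for SGD in two separate settings: with averaging but without a Lipschitz Hessian, and on convex quadratics without averaging. We borrow their device of placing a random sign in a fresh coordinate at each step.

**Averaging and online learning.** Averaged SGD attains $\tilde O(\varepsilon^{-3.5})$ under additional noise conditions [10]. Online-to-nonconvex conversion attains $O(\varepsilon^{-3.5})$ with a low-regret learner [8, 23], and we follow that literature in evaluating stationarity at averaged weights.

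An exact LMO step is follow-the-leader, whose regret can be linear, so the conversion does not cover it. Jiang et al. [13] and Li and Tsuchiya [18] handle this by smoothing the oracle. We keep the exact oracle and combine three known ideas:

- the be-the-leader inequality [15], in a form close to the Lyapunov analysis of Lion [5];
- the control of selection bias by mutual information [19, 22];
- an entropy balance of the kind used in control theory [21].

**Positioning of our work.** Theorem 3.1 allows arbitrary averaging on convex quadratics and covers every transport length below the threshold. Theorem 3.3 replaces a worst-case regret bound by a bound on the information that the optimizer's state can hold about the noise.

## Appendix B: Useful Lemmas

Throughout the appendices,
$$\beta=\beta_2,\qquad a=1-\beta_2,\qquad b=1-\beta_1,\qquad\ell=b/a\ge1.$$

**Lemma B.1 (Momentum filter).** Put $c_0=b$, $c_j=(1-b)a\beta^{j-1}$ for $j\ge1$, and $c_j=0$ for $j<0$. Let $\pi_t=\sum_{j\ge t}c_j$, so that $\pi_0=1$ and $\pi_t=(1-b)\beta^{t-1}$ for $t\ge1$. Then Algorithm 1 satisfies
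$$g_t=\pi_tG_0+\sum_{s=1}^tc_{t-s}G_s.$$
The weights $c_0,c_1,\dots$ are nonincreasing, and $\sum_jc_j^2\ge\max\{b^2,a/2\}$. For any bounded sequence $(y_s)$, the filtered sequence $\hat y_t=\sum_jc_jy_{t-j}$ satisfies
$$\hat y_t=\beta\hat y_{t-1}+a\big[y_t+(\ell-1)(y_t-y_{t-1})\big].\tag{A1}$$

*Proof.* Unrolling the momenta gives the formula for $g_t$, and monotonicity follows from $a\le b$. We have $\sum_jc_j^2=b^2+(1-b)^2a/(2-a)$, whose minimum over real $b$ is $a/2$. Finally, $c_1-\beta c_0=a-b$ and $c_j=\beta c_{j-1}$ for $j\ge2$, which gives (A1). ∎

**Lemma B.2 (Prescribing the noise).** Given finitely many points $x$ and vectors $\nu_x$ with $\|\nu_x\|\le\sigma$, there is a smooth $\varphi$ with $\|\nabla\varphi\|\le\sigma$ everywhere and $\nabla\varphi=\nu_x$ near each $x$.

*Proof.* Let $r_0>0$ be a lower bound on the distances between the points. Choose a smooth 1-Lipschitz function $h$ with $h(r)=r$ on $[0,r_0/10]$ and $h(r)=0$ for $r\ge r_0/3$. The map $\Theta(y)=h(\|y\|)y/\|y\|$ has a symmetric Jacobian with eigenvalues $h'(r)$ and $h(r)/r$, where $r=\|y\|$. Both lie in $[-1,1]$. Take $\varphi(w)=\sum_x\langle\nu_x,\Theta(w-x)\rangle$, whose terms have disjoint supports. ∎

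**Lemma B.3 (Travelling pulse).** For $n\ge1$ and $s\in\mathbb Z$, define vectors in $\ell^2(\mathbb Z)$ by
$$P_s(i)=\frac{(n-|i-s|)_+}{\sqrt{2n}},\qquad V_s=P_{s+1}-P_s.$$
Let $Q(u)=\langle V_s,V_{s+u}\rangle$ and $q(u)=-\langle P_s,V_{s+u}\rangle$, which do not depend on $s$. Then:

1. $\|V_s\|=1$, $|Q(u+1)-Q(u)|\le3/(2n)$, and $q(u)-q(u-1)=Q(u)$.
2. $q(-1-u)=-q(u)$. Moreover $q(u)\ge0$ for $u\ge0$, $q(u)\ge u/4$ for $0\le u<n$, and $q(u)=Q(u)=0$ for $u\ge2n$.
3. $\sum_{u\ge0}q(u)=\|P_s\|^2=(2n^2+1)/6$ and $\sum_{u\ge n}q(u)=(n^2-1)/12$.
4. $\langle P_s,P_{s+u}\rangle$ is nonnegative, vanishes for $u\ge2n$, and sums to at most $n^3/4$ over $u\ge1$.

*Proof.* The vector $\sqrt{2n}\,V_s$ equals $-1$ on $(s-n,s]$, equals $1$ on $(s,s+n]$, and vanishes elsewhere. Counting overlaps gives
$$Q(u)=\begin{cases}1-3|u|/(2n),&|u|\le n,\\ |u|/(2n)-1,&n\le|u|\le2n,\\ 0,&\text{otherwise.}\end{cases}$$
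Shift invariance gives $q(u)-q(u-1)=Q(u)$.

The identity $q(u)=\langle P_0,P_u\rangle-\langle P_0,P_{u+1}\rangle$ gives the antisymmetry, and hence $q(0)=1/2$. By telescoping, it also gives $\sum_{u\ge0}q(u)=\|P_0\|^2$. Summing $Q$ yields
$$q(u)=\frac12+u-\frac{3u(u+1)}{4n}\quad(0\le u\le n),\qquad q(u)=\frac{(2n-u)(2n-u-1)}{4n}\quad(n\le u\le2n).$$
Items 2 and 3 follow. For item 4, use the supports of the pulses and $\sum_{u\in\mathbb Z}\langle P_0,P_u\rangle=(\sum_iP_0(i))^2=n^3/2$. ∎

## Appendix C: Theoretical Analysis of Short Transport

### C.1 The LMO Set

We build three kinds of pieces in mutually orthogonal spaces. The first is a segment $[-e_z,e_z]$, with $e_z$ a unit vector and coordinate $z$. The second is the Euclidean unit ball $\mathcal E$ of a space with orthonormal basis $e'_0,\dots,e'_T$.

There is a piece of the third kind for each even $n$ with $100\le n\le T$ and each $1\le k\le n/2$. It lies in its own copy of $\ell^2(\mathbb Z)\oplus\mathbb R^{T+1}$. We write $y$ for the first component and $e_0,\dots,e_T$ for the basis of the second. Put
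$$t_0=n/2,\qquad U=P_{t_0}/t_0,\qquad\theta_j=k^{-1/2}+\mathbf 1_{\{j=0\}}\quad(0\le j<k).$$
Lemma B.3 gives $1<\|U\|<1.2$, and clearly $\|\theta\|\le2$. Define
$$\mathcal B_r=\Big\{\sum_{j=0}^{k-1}\alpha_je_{r-j}:|\alpha_j|\le\theta_j\Big\},\qquad\mathcal C_{n,k}=\frac13\operatorname{conv}\Big(\{\pm(U+e_0)\}\cup\bigcup_{r=t_0}^T(\pm V_r+\mathcal B_r)\Big).$$
No box involves $e_0$, because $k\le t_0$.

Let $\mathcal C_T$ be the convex hull of all the pieces. It is symmetric and has diameter $2$. It is therefore a norm ball in its linear span, which has dimension $O(T^3)$.

We define losses on the ambient space and then restrict them to this span. The iterates lie in the span, and restriction projects gradients orthogonally. It changes no inner product with $\mathcal C_T$ and increases neither $L$ nor $\sigma$.

Every loss has the form $f(w;\xi)=F(w)+\xi\varphi(w)$, with $\xi$ a uniform random sign. The objective $F$ always contains the term
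$$F_0(z)=\frac{\varepsilon^2}{\Delta}\Big(z-\frac\Delta\varepsilon\Big)^2,$$
which is $L$-smooth, with $F_0(0)=\Delta$ and $F_0'(0)=-2\varepsilon$. No other term depends on $z$. Since $\Psi(w)\ge|F_0'(z)|$, it suffices to keep $z<\Delta/(2\varepsilon)$ at every $w_t$ and $x_t$.

Call $-\langle g_t,v\rangle$ the *score* of $v$ at time $t$. The oracle maximizes the score. As long as $z$ has not moved, $e_z$ scores $2\varepsilon$.

### C.2 Parameters and Two Simple Cases

Set
$$A=\frac{\sigma}{200\varepsilon}\ge5\cdot10^6,\qquad K_0=\max\Big\{100\ell,\frac{A^2}{10}\Big\}.$$
Let $n$ be the smallest even integer with $n\ge\sqrt{K_0/a}$, and put
$$K=an^2,\qquad\kappa=\frac{200\varepsilon}{K},\qquad\nu=\frac\sigma\kappa=AK.$$
Then $n\ge100$, $K_0\le K\le2K_0$, and $\max\{\ell,\mu\}\le K/100$.

**Case 1: $\eta<3\kappa/L$.** Take $F=F_0$ with no noise. We have $3\kappa\le2.4\cdot10^8\,\varepsilon^3/\sigma^2$ and $T+\mu\le2c_\star\Delta L\sigma^2/\varepsilon^4$. Hence $|z|\le\eta(T+\mu)\le0.48\,\Delta/\varepsilon$ at every $w_t$ and $x_t$.

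**Case 2: $an>1/100$ or $n>T$.** Take $F=F_0$, and let the noise at time $t$ be $\sigma\xi_te'_t$. By Lemma B.1 and $\pi_t^2\ge\sum_{j\ge t}c_j^2$, the best score in $\mathcal E$ is
$$\sigma\Big(\pi_t^2+\sum_{j<t}c_j^2\Big)^{1/2}\ge\sigma\max\big\{\pi_t,\,b,\,\sqrt{a/2}\big\}.$$

- If $an>1/100$, then $aK_0\ge(an)^2/2>5\cdot10^{-5}$. Thus $b>5\cdot10^{-7}$ or $aA^2>5\cdot10^{-4}$. Either way the score exceeds $3\varepsilon$.
- If $an\le1/100$ and $n>T$, then $b\le aK/100\le10^{-6}$. Thus $\pi_t\ge1-b-aT\ge0.98$, and again the score exceeds $3\varepsilon$.

So the oracle always answers in $\mathcal E$, and $z$ never moves.

Only finitely many query points arise over all sign sequences. For $t\ge1$, the last nonzero coordinate of $x_t$ has index $t-1$, so each query point determines its time. Lemma B.2 therefore realizes this noise by a fixed function $\varphi$.

### C.3 The Main Case

**Case 3: $\eta\ge3\kappa/L$, $an\le1/100$ and $n\le T$.** Let $k=\lceil2K\rceil$. Then
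$$K\le\frac n{100},\qquad k\le3K\le t_0,\qquad b\le10^{-6},\qquad\beta^{2n}\ge0.98,\qquad c_j\ge\frac a2\quad(0\le j\le2n).$$
We use the piece $\mathcal C_{n,k}$ and the $L$-smooth convex quadratic
$$F(w)=F_0(z)+\frac{3\kappa}{2\eta}\|y\|^2.$$
We will choose the noise so that the oracle's answers are
$$3v_t=\begin{cases}\xi_0(U+e_0),&t<t_0,\\ \xi_0V_t-\sum_{j<k}\theta_j\xi_{t-j}e_{t-j},&t\ge t_0.\end{cases}\tag{A2}$$
None of these moves $z$, so this will prove the theorem.

For $s\in\mathbb Z$ put $X_s=P_s+\mu V_{s-1}$, and define
$$\hat X_s=\begin{cases}0,&s\le0,\\ (s+\mu)U,&1\le s\le t_0,\\ X_s,&s>t_0.\end{cases}$$
Along (A2), the $y$-component of $x_s$ is $\xi_0\eta\hat X_s/3$, and that of $\nabla F(x_s)$ is $\xi_0\kappa\hat X_s$.

The following functions will describe the scores of tangents and boxes at offset $\tau=r-t$:
$$\psi(u)=-\langle X_s,V_{s+u}\rangle=q(u)-\mu Q(u+1),$$
$$D(\tau)=\sum_{j\ge0}c_j\psi(\tau+j),\qquad N(\tau)=\nu\sum_{j=0}^{k-1}\theta_jc_{j-\tau}.$$
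For $\tau\ge0$, also let $N^\circ(\tau)=\nu k^{-1/2}\sum_{i=0}^{k-1-\tau}c_i$. This function is nonincreasing. It equals $N(\tau)$ for $\tau\ge1$, while $N(0)=N^\circ(0)+\nu b$.

**Lemma C.1 (The current tangent wins).** With $S=D(0)+N(0)$:

1. $0.29K\le D(0)\le0.37K$.
2. $|D(\tau)|+N(\tau)<S$ for $\tau<0$.
3. $|D(\tau)|+N^\circ(\tau)\le S-\nu b/2$ for $\tau\ge0$.

*Proof.* By (A1),
$$D(\tau)=\beta D(\tau+1)+a\tilde\psi(\tau),\qquad\tilde\psi(u)=\psi(u)+(\ell-1)\big(\psi(u)-\psi(u+1)\big).\tag{A3}$$
Lemma B.3 gives $|\psi(u)-\psi(u+1)|\le1+3\mu/(2n)\le2$. Hence $|\tilde\psi-q|\le\mu+2\ell\le0.03K$. It follows that $D$ is within $0.03K$ of
$$\bar D(\tau)=a\sum_{j\ge0}\beta^jq(\tau+j).$$

By Lemma B.3, we have $\bar D\le0.34K$ everywhere, $\bar D(0)\ge0.98K/3$, and $\bar D(\tau)\le K/12$ for $\tau\ge n$. For a lower bound, pair each negative term $q(-1-u)$ with the later term $q(u)$. The later term's weight is at least $\beta^{4n}\ge0.96$ times as large. Thus $\bar D\ge-0.04\cdot0.34K$. Altogether,
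$$-0.05K\le D\le0.37K,\qquad D(0)\ge0.29K,\qquad D(\tau)\le0.12K\quad(\tau\ge n).\tag{A4}$$
This proves item 1.

For $\tau<0$ we have $\tilde\psi(\tau)\le0.03K<D(0)$. Backward induction in (A3) gives $D(\tau)<D(0)$, and (A4) then gives $|D(\tau)|<D(0)$. Also $N(\tau)\le N(0)$, since the weights are nonincreasing. This proves item 2.

For $0\le\tau<n$,
$$D(\tau+1)-D(\tau)=a\big(D(\tau+1)-\tilde\psi(\tau)\big)\le a(0.4K-\tau/4).$$
The right side is negative once $\tau\ge k$. Together with (A4), this gives, for all $\tau\ge0$,
$$|D(\tau)|\le D(0)+0.4\,aK\min\{\tau,k\}.$$
On the other hand, $c_i\ge a/2$ for $0\le i<k$, so
$$\frac{\nu b}2+N^\circ(0)-N^\circ(\tau)\ge\frac A2\Big(\frac\ell k+\frac1{\sqrt k}\Big)aK\min\{\tau,k\}.$$
Recall that $k\le6K_0$. If $K_0=100\ell$, then $A\ell/k\ge A/600\ge1$. If $K_0=A^2/10$, then $A/\sqrt k\ge1$. Comparing the last two displays proves item 3. ∎

The iterate starts at the origin, so we must also bring it onto the curve with the correct momentum. The noise at $x_0$ does this. Define
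$$Y=a\sum_{s=t_0-2n+1}^{t_0}\beta^{-s}(X_s-\hat X_s),$$
and, for $t\ge t_0$,
$$\gamma_t^*=\sum_{s=t_0-2n+1}^tc_{t-s}X_s,\qquad\Lambda_t^*=\pi_t\omega-\langle\gamma_t^*,U\rangle.$$
The scalar $\omega$ is chosen so that $\Lambda_{t_0}^*=S-\nu b/4$. We prescribe the noise
$$\xi_0\kappa(Y-\omega e_0)\ \text{ at }x_0,\qquad\sigma\xi_se_s\ \text{ at }x_s\quad(s\ge1).\tag{A5}$$

**Lemma C.2 (The trajectory).** The noise (A5) is realized by a function $\varphi$ with $\|\nabla\varphi\|\le\sigma$. With this noise, Algorithm 1 follows (A2).

*Proof.* **Admissibility.** All $X_s$ and $\hat X_s$ have norm at most $n$. Hence
$$\|Y\|\le5K,\qquad\|\gamma_{t_0}^*\|\le n(b+2na)\le3K.$$
Also $S\le0.37K+\nu(2b+ak)\le0.37K+\nu/100$ and $\pi_{t_0}\ge0.98$. Therefore $|\omega|\le5K+\nu/50$, and $\kappa\|Y-\omega e_0\|\le\kappa\nu=\sigma$.

The query points along (A2) form a finite set, and each determines its time. For $s\le t_0$, the vectors $\hat X_s$ are distinct nonnegative multiples of $U$. For $s>t_0$, the support of $\hat X_s$ ends at $s+n-1$, beyond that of every earlier query. So Lemma B.2 applies.

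**Scores.** We argue by induction on $t$, assuming (A2) at earlier times. Reflecting the $y$- and $e_0$-components preserves both $F$ and $\mathcal C_T$, so we may take $\xi_0=1$. We measure the scores of points of $\mathcal C_{n,k}$ in units of $\kappa/3$, and name points by their unscaled generators.

By Lemma B.1, the $y$-component of $g_t/\kappa$ is
$$\gamma_t=\pi_tY+\sum_{s=1}^tc_{t-s}\hat X_s.$$
The generators $\pm(U+e_0)$ score $\pm\Lambda_t$, where $\Lambda_t=\pi_t\omega-\langle\gamma_t,U\rangle$. The best point of $\pm V_r+\mathcal B_r$ scores $\mp\langle\gamma_t,V_r\rangle+N(r-t)$. For $t\ge t_0$, the best point of $V_t+\mathcal B_t$ is unique and is the one in (A2).

Because $\psi(u)=0$ for $u\ge2n$,
$$-\langle\gamma_t^*,V_r\rangle=D(r-t)\qquad(t,r\ge t_0).\tag{A6}$$

**Times $t>t_0$.** For $s\le t_0$ we have $c_{t-s}=\pi_ta\beta^{-s}$. The definition of $Y$ thus gives $\gamma_t=\gamma_t^*$ and $\Lambda_t=\Lambda_t^*$. By (A6) and Lemma C.1, the set $V_t+\mathcal B_t$ scores $S$ and strictly beats every other $\pm V_r+\mathcal B_r$.

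It remains to show $|\Lambda_t^*|<S$. By Lemma B.3,
$$|\langle X_t-X_{t-1},U\rangle|\le1.2+\mu/t_0\le2.$$
Hence (A1) gives
$$\Lambda_t^*=\beta\Lambda_{t-1}^*-a\langle P_t,U\rangle+aE_t,\qquad|E_t|\le1.2\mu+2\ell\le0.04K.$$
Since $\langle P_t,U\rangle\ge0$ and $\Lambda_{t_0}^*\ge D(0)\ge0.29K$, induction gives $\Lambda_t^*\le\Lambda_{t_0}^*<S$.

For the lower bound, Lemma B.3(4) gives
$$a\sum_{u\ge1}\beta^{-u}\langle P_{t_0+u},U\rangle\le\frac{K/2}{0.98}\le0.52K.$$
Unrolling the recursion,
$$\Lambda_t^*\ge\beta^{t-t_0}(0.29K-0.52K)-0.04K\ge-0.27K>-S.$$

**Time $t=t_0$.** Only the term $s=t_0$ fails to cancel:
$$\gamma_{t_0}-\gamma_{t_0}^*=\Big(\frac{(1-b)a}{\beta}-b\Big)\mu\,(V_{t_0-1}-U).$$
The coefficient in parentheses has absolute value at most $b$. So replacing $\gamma_{t_0}^*$ by $\gamma_{t_0}$ changes each score by at most $3b\mu$, which is less than both $\nu b/10$ and $D(0)$.

Consequently $V_{t_0}+\mathcal B_{t_0}$ scores at least $S-0.1\nu b$ and beats $-V_{t_0}+\mathcal B_{t_0}$. By Lemma C.1(3), for every $r\ge t_0$,
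$$|\langle\gamma_{t_0},V_r\rangle|+N^\circ(r-t_0)\le S-0.4\nu b<\Lambda_{t_0}\le S-0.15\nu b.\tag{A7}$$
In particular $\Lambda_{t_0}\ge D(0)>0$, and $V_{t_0}+\mathcal B_{t_0}$ wins.

**Times $t<t_0$.** For $t\le t_0$, the formula for $\gamma_t$ reads
$$\frac{\gamma_t}{\pi_t}=Y+\alpha_tU,\qquad\alpha_t=\frac1{\pi_t}\sum_{j=0}^{t-1}c_j(t-j+\mu),$$
and $\alpha_t$ is nondecreasing. With $\alpha=\alpha_{t_0}-\alpha_t\ge0$,
$$\frac{\Lambda_t}{\pi_t}=\frac{\Lambda_{t_0}}{\pi_{t_0}}+\alpha\|U\|^2,$$
$$\frac{|\langle\gamma_t,V_r\rangle|+N(r-t)}{\pi_t}\le\frac{|\langle\gamma_{t_0},V_r\rangle|+N^\circ(r-t_0)}{\pi_{t_0}}+\alpha\|U\|.$$
Inequality (A7) concerns explicitly defined vectors, so we may use it here. Since $\|U\|>1$, it shows that $U+e_0$ wins, with score $\Lambda_t\ge\Lambda_{t_0}\ge D(0)$.

**The other pieces.** At every time, the winner in $\mathcal C_{n,k}$ has actual score at least $\kappa D(0)/3>19\varepsilon$. The segment scores $2\varepsilon$, and all remaining pieces score $0$. Hence the oracle returns (A2). ∎

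The three cases are exhaustive, so Theorem 3.1 follows.

**Remark C.3.** In Case 3, the winning generator beats every other vertex and piece by at least $a\varepsilon/\sqrt T$. Distinct query points are at least $\eta/(5\sqrt T)$ apart. Hence the perturbation (2) changes no oracle answer if
$$2(1+L)\delta<\frac{a\varepsilon}{\sqrt T}\qquad\text{and}\qquad\delta\le\frac{\eta}{50\sqrt T}.$$
For large $T$, the parameters of Corollary 3.4 fall in Case 3 with $\varepsilon\asymp T^{-1/4}$, and $\delta=T^{-2}$ meets both conditions. So the term $\Gamma\sqrt d$ in that corollary cannot be replaced by $R\sigma$.

### C.4 Proof of Corollary 3.2

The lower bound is Theorem 3.1. For the upper bounds, use (1) with $a=\varepsilon^2/(256\sigma^2)$. The first follows from $\mu=0$ and $\eta=a\varepsilon/(16L)$. The second follows from $\mu=(1-a)/a$ and $\eta=a\sqrt{\varepsilon/(32\rho)}$. ∎

## Appendix D: Theoretical Analysis of Weight Averaging

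In this appendix $x_t=w_t$ and $g_t=m_t$. Write
$$\chi_t=G_t-\nabla F(w_t),\qquad u_t=v_t-\lambda w_t,\qquad\hat\Psi_t=-\langle m_t,u_t\rangle=\sup_{v\in\mathcal C}\langle-m_t,v-\lambda w_t\rangle\ge0.$$

**Lemma D.1 (Correlation with the current noise).**
$$\frac1T\sum_{t<T}\big|\mathbb E\langle\chi_t,v_t\rangle\big|\le2\Gamma\sqrt{3da+\frac{2d}T\log\frac{2M}\delta}.$$

*Proof.* Let $Z_0=(w_0,\zeta)$, and $Z_t=(w_t,m_{t-1})$ for $t\ge1$. Then $Z_t$ is independent of $\xi_t$. For a fixed sample $\xi$, the step from $Z_t$ to $Z_{t+1}$ is
$$m'=\beta m+a\nabla f(w;\xi),\qquad w'=(1-\lambda\eta)w+\eta\operatorname{LMO}_{\mathcal C}(m').$$
At $t=0$, the coefficient $a$ is replaced by $1$.

Each of these two assignments scales one variable and translates it by a Borel function of the other. By Fubini's theorem, the step is a Borel bijection that multiplies Lebesgue measure by $J=(\beta(1-\lambda\eta))^d$. No continuity of the oracle is needed.

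Each $Z_t$ has a bounded density and a finite second moment, so its differential entropy $\mathsf h(Z_t)$ is finite. The change of variables gives $\mathsf h(Z_{t+1}\mid\xi_t)=\mathsf h(Z_t)+\log J$. Therefore the mutual informations telescope:
$$\sum_{t<T}I(\xi_t;Z_{t+1})=\mathsf h(Z_T)-\mathsf h(Z_0)-T\log J.$$

We bound the three terms on the right.

- Since $\lambda\eta\le a\le1/2$, we have $-\log J\le3da$.
- A ball of radius $\delta$ contains a cube of side $2\delta/\sqrt d$, so $\mathsf h(Z_0)\ge d\log(4\delta^2/d)$.
- All iterates lie within $\delta+T\eta R$ of $w_{\rm init}$, so $\mathbb E\|Z_T-(w_{\rm init},\nabla F(w_{\rm init}))\|^2\le M^2$. The Gaussian entropy bound gives $\mathsf h(Z_T)\le d\log(\pi eM^2/d)$.

Thus
$$\sum_{t<T}I(\xi_t;Z_{t+1})\le3Tda+2d\log(2M/\delta).\tag{A8}$$

The pair $(w_t,v_t)$ is a function of $Z_{t+1}$. Let $\mathbb P$ be the joint law of $\xi_t$ and this pair, and let $\mathbb Q$ be the product of their marginals. Data processing gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le I(\xi_t;Z_{t+1})$.

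The function $H(\xi,w,v)=\langle\nabla f(w;\xi)-\nabla F(w),v\rangle$ has mean zero under $\mathbb Q$. Its second moment is at most $R^2\sigma^2$ under both laws. Let $\mathsf p,\mathsf q$ be their densities with respect to a common measure. By Cauchy–Schwarz and the bound of squared Hellinger distance by KL divergence,
$$|\mathbb E_{\mathbb P}H|\le\Big(\int H^2(\sqrt{\mathsf p}+\sqrt{\mathsf q})^2\Big)^{1/2}\Big(\int(\sqrt{\mathsf p}-\sqrt{\mathsf q})^2\Big)^{1/2}\le2R\sigma\sqrt{\mathrm{KL}(\mathbb P\|\mathbb Q)}.$$
Under (3), the Donsker–Varadhan inequality gives instead $|\mathbb E_{\mathbb P}H|\le\Gamma\sqrt{2\,\mathrm{KL}(\mathbb P\|\mathbb Q)}$.

In either case $|\mathbb E\langle\chi_t,v_t\rangle|\le2\Gamma\sqrt{I(\xi_t;Z_{t+1})}$. Jensen's inequality and (A8) finish the proof. ∎

**Lemma D.2 (Descent without a lag term).**
$$\frac1T\sum_{t<T}\mathbb E\hat\Psi_t\le\frac\Delta{\eta T}+\frac{LR^2\eta}2+\frac{R(\sqrt{2L\Delta}+\sigma+\delta)}{aT}+\frac1T\sum_{t<T}\big|\mathbb E\langle\chi_t,v_t\rangle\big|.$$

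*Proof.* For $t\ge1$, optimality of $v_{t-1}$ gives
$$\langle-m_{t-1},u_t\rangle\le\langle-m_{t-1},v_{t-1}-\lambda w_t\rangle=(1-\lambda\eta)\hat\Psi_{t-1}\le\hat\Psi_{t-1}.$$
The outer inequality also holds at $t=0$ if we set $\hat\Psi_{-1}=R\|m_{-1}\|$. Since $aG_t=m_t-\beta m_{t-1}$, we obtain $a\langle G_t,u_t\rangle\le-\hat\Psi_t+\beta\hat\Psi_{t-1}$. Summing,
$$\sum_{t<T}\langle G_t,u_t\rangle\le-\sum_{t<T}\hat\Psi_t+\frac{\hat\Psi_{-1}}a.$$

By smoothness,
$$F(w_{t+1})\le F(w_t)+\eta\langle G_t-\chi_t,u_t\rangle+\frac{L\eta^2R^2}2.$$
Sum over $t$, take expectations, and use $\mathbb E\langle\chi_t,w_t\rangle=0$. Finally, $\|\nabla F(w_0)\|^2\le2L(F(w_0)-F^*)$ gives $\mathbb E\hat\Psi_{-1}\le R(\sqrt{2L\Delta}+\sigma+\delta)$. ∎

**Lemma D.3 (Tracking the averaged weights).**
$$\frac1T\sum_{t<T}\mathbb E\|m_t-\nabla F(\bar w_t)\|\le\sigma\sqrt a+\frac{\sigma+\delta}{aT}+\frac{\rho R^2\eta^2}{a^2}.$$

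*Proof.* Fix $t$. Let $p_0=\beta^t$, and $p_s=a\beta^{t-s}$ for $1\le s\le t$. These weights sum to one, and
$$\bar w_t=\sum_sp_sw_s,\qquad m_t=\sum_sp_sG_s+\beta^{t+1}\zeta.$$
The $\chi_s$ are martingale differences, so $\mathbb E\|\sum_sp_s\chi_s\|\le\sigma(\beta^t+\sqrt a)$.

Expand $\nabla F$ around $\bar w_t$. The linear terms cancel, which leaves
$$\Big\|\sum_sp_s\nabla F(w_s)-\nabla F(\bar w_t)\Big\|\le\frac\rho2\sum_sp_s\|w_s-\bar w_t\|^2\le\frac\rho2\sum_sp_s\|w_s-w_t\|^2\le\frac{\rho R^2\eta^2}{a^2}.$$
The last step uses $\sum_sp_s(t-s)^2\le2/a^2$. Averaging over $t$ proves the claim. ∎

### D.1 Proof of Theorem 3.3

From the definition of $\Psi$,
$$\Psi(\bar w_t)\le\hat\Psi_t+R\|m_t-\nabla F(\bar w_t)\|+\lambda\langle\nabla F(\bar w_t),\bar w_t-w_t\rangle.\tag{A9}$$
Lemmas D.1–D.3 control the first two terms, and the third telescopes. Indeed, $\bar w_t-w_t=(\beta/a)(\bar w_{t-1}-\bar w_t)$. Also $\|\bar w_t-\bar w_{t-1}\|\le\eta R$, because this difference is an average of earlier steps with total weight at most one. By smoothness,
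$$\lambda\langle\nabla F(\bar w_t),\bar w_t-w_t\rangle\le\frac{\lambda\beta}a\Big(F(\bar w_{t-1})-F(\bar w_t)+\frac{L\eta^2R^2}2\Big).$$
Since $\lambda\beta/a\le1/\eta$, the expected average of this term is at most $\Delta/(\eta T)+LR^2\eta/2$. Substituting into (A9) gives (4). ∎

### D.2 Proof of Corollary 3.4

With the stated choice, $\lambda\eta\le a\le1/2$ for large $T$, and $\log(2M/\delta)=O(\log T)=o(aT)$. The quantities $1/(R\eta T)$, $\sqrt a$ and $(R\eta/a)^2$ all equal $T^{-2/7}$. The remaining terms of (4) are $O(T^{-3/7})$.

For the complexity bound, let $a$ be a small constant times $\varepsilon^2/(R^2\sigma^2+d\Gamma^2)$, and let $\eta$ be a small constant times $a\sqrt{\varepsilon/(\rho R^3)}$. Take $T$ to be a large constant times $\Delta/(\eta\varepsilon)$. Then $aT\asymp\varepsilon^{-3/2}$, so the other terms of (4) are $o(\varepsilon)$. ∎

## Appendix E: Limitations

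Theorem 3.1 concerns Algorithm 1 with constant parameters, no weight decay, and the momentum initialization of [12]. It does not apply to methods that regularize or smooth the oracle. Its norm is constructed for the proof, its noise depends on the query point, and its constants are not optimized. We do not determine whether the cube or the operator-norm ball needs transport for a dimension-free rate under arbitrary noise.

Theorem 3.3 requires $\beta_1=\beta_2$, because a step with two different momenta need not be injective. We show that its dependence on the dimension cannot be removed, but not that the linear dependence is optimal.
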